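# A sharp coverage floor for heterogeneity-adaptive shrinkage intervals in linear panel models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators are often reported with Wald intervals that ignore both the bias and the selection of the weights. We determine how far such intervals can undercover for the heterogeneity-adaptive estimator of Davis and Hector (2026), when the coefficients greatly outnumber the weights. If the weights minimize the true mean squared error (MSE) or its unbiased estimate, worst-case average coverage tends to zero as the number of groups grows. If they minimize the surrogate MSE used in practice, nominal 95% intervals have variance-weighted coverage of at least 91.96%, up to an error that vanishes uniformly in the coefficients. We find the sharp constant for every even number of groups, and extend the bound to general rational families of linear estimators. In large balanced panels the same floor holds for unweighted coverage. No floor holds for an individual group.

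## 1 Introduction

Pulling group-specific regression coefficients toward a pooled value buys precision at the cost of bias, which makes inference difficult. Consider $k$ groups with coefficients $\beta_j\in\mathbb R^p$ and independent maximum likelihood estimators (MLEs) $\tilde\beta_j\sim\mathcal N(\beta_j,\Sigma_j)$. The heterogeneity-adaptive shrinkage (HAS) estimator of Davis and Hector (2026) is
$$
\hat\beta_j=(1-\pi_j)\tilde\beta_j+\pi_j\hat\theta,\qquad 
\hat\theta=\Big(\sum_j\pi_j\Sigma_j^{-1}\Big)^{-1}\sum_j\pi_j\Sigma_j^{-1}\tilde\beta_j . \tag{1}
$$
Its weights $\pi\in[0,1]^k$ minimize a surrogate for the mean squared error (MSE), designed to borrow less than Stein's unbiased risk estimate (SURE) would. The reported intervals use the variance that (1) would have if $\pi$ were fixed. Their justification holds $\beta$ fixed as the samples grow, so it does not address groups that differ by a few standard errors. Yet most of the simulated coverage rates in that paper are near or above 90%. We ask whether anything prevents them from being much lower.

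The natural criterion is coverage averaged over coefficients (Wahba, 1983; Nychka, 1988). The closest work is Armstrong, Kolesár and Plagborg-Møller (2022). They show that the 95% parametric empirical Bayes interval of Morris (1983), which does allow for bias, can have coverage as low as 74%, and they repair it with a larger critical value. Their calculations also show that MSE-optimal shrinkage can have an arbitrarily large ratio of bias to standard error. Later work obtains intervals by estimating a whole prior distribution (Xie, 2026; Ling et al., 2026). None of these results gives a guarantee for intervals that make no allowance for bias.

For kernel estimators, a guarantee of that kind is known. Under second-order smoothness, the worst-case squared bias at the MSE-optimal bandwidth is a quarter of the variance, and conventional intervals have coverage of about 92% (Armstrong and Kolesár, 2020). That ratio comes from the rate of convergence, and it has no counterpart for unrestricted panel coefficients.

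In this paper, we show that the HAS tuning rule produces the same quarter with no assumption on the coefficients. The rule sets the overall amount of shrinkage by substituting the MLE into the MSE, an idea that goes back to Thompson (1968). This counts part of the variance twice, and completing a square then bounds the total squared bias by a quarter of the total reported variance. We turn this inequality into a finite-sample coverage bound and prove that its constant is sharp. The number of weights may grow, the weights need not converge or be unique, and the estimates may be correlated and heteroskedastic.

Section 2 describes the intervals, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 The heterogeneity-adaptive intervals

### 2.1 Estimation and shrinkage parameter selection

Let $k\ge2$ and $n=kp$. Stack the MLEs as $\tilde\beta\sim\mathcal N(\beta,\Sigma)$, where $\Sigma$ is block diagonal with blocks $\Sigma_j=\sigma_j^2(X_j^\top X_j)^{-1}$. Put $K=\mathbf 1_k\otimes I_p$ and $\Pi=\operatorname{diag}(\pi)\otimes I_p$. Then (1) reads $\hat\beta=(I-L)\tilde\beta$, with $L(0)=0$ and otherwise
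$$
L=L(\pi)=\Pi\{I-K(K^\top\Pi\Sigma^{-1}K)^{-1}K^\top\Pi\Sigma^{-1}\}.
$$
The reported intervals are $\hat\beta_i\pm zs_i$ for $i=1,\dots,n$, where $s_i^2$ is the $i$th diagonal entry of $(I-L)\Sigma(I-L)^\top$. Define
$$
T=\operatorname{tr}\Sigma,\quad C=\operatorname{tr}(L\Sigma),\quad V=\operatorname{tr}(L\Sigma L^\top),\quad B=\|L\beta\|^2,\quad Q=\|L\tilde\beta\|^2 .
$$
The total reported variance is $v=\sum_is_i^2=T-2C+V$. For fixed weights, the total squared bias is $B$, and $\mathsf EQ=B+V$.

Let $\Sigma^{(0)}=K(K^\top\Sigma^{-1}K)^{-1}K^\top$ be the covariance under complete pooling. Put $\Sigma^{(1)}=\Sigma-\Sigma^{(0)}\succeq0$ and $h=\operatorname{tr}\Sigma^{(0)}/T$. When the $\Sigma_j$ are equal, $h=1/k$. For every $\pi$,
$$
L\Sigma L^\top\preceq\Sigma,\qquad C^2\le(1-h)TV. \tag{2}
$$
The first relation holds because $\Sigma^{-1/2}L\Sigma^{1/2}=\Pi^{1/2}P\,\Pi^{1/2}$ for an orthogonal projection $P$. The second is the Cauchy–Schwarz inequality, since $LK=0$ allows $\Sigma$ to be replaced by $\Sigma^{(1)}$ in $C$ and $V$.

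Davis and Hector consider four criteria for choosing $\pi$.

| Criterion | Function minimized |
|---|---|
| True MSE (oracle) | $T+B+V-2C$ |
| SURE | $T+Q-2C$ |
| Plug-in MSE (BMSE) | $T+Q+V-2C$ |
| Surrogate MSE (HAS) | $Q-2QC/(Q+V)$ |

We use the sign of the surrogate derived in their supplement, and give it the value zero at $L=0$. Since $L(c\pi)=cL(\pi)$, each criterion is quadratic in $c$ along a ray. At a local minimizer, the derivative at $c=1$ is nonpositive. Hence
$$
Q+\tau V\le C, \tag{3}
$$
with $\tau=0$ for SURE, and $\tau=1$ for both BMSE and the surrogate. For the surrogate we have divided by $Q$. This is harmless because the $\tilde\beta_j$ are almost surely distinct, and then $Q=0$ forces $L=0$.

We also allow the groups to be assigned in advance to $d$ strata, with one weight per stratum. The original estimator has $d=k$, and (3) holds for every $d$.

### 2.2 Coverage criteria

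The realized average coverage and its variance-weighted version are
$$
\mathrm{AC}=\frac1n\sum_i\mathbb 1\{|\hat\beta_i-\beta_i|\le zs_i\},\qquad 
\mathrm{WC}=\frac1v\sum_is_i^2\,\mathbb 1\{|\hat\beta_i-\beta_i|\le zs_i\}.
$$
Like the MSE, WC gives more weight to the less precise coefficients. Following Armstrong et al. (2022), let
$$
r(b,z)=\Phi(-z-b)+\Phi(-z+b),\qquad \rho(m,z)=\sup\{\mathsf E\,r(\xi,z):\mathsf E\xi^2=m\}.
$$
Thus $r(b,z)$ is the probability of missing when the standardized bias is $b$, and $\alpha=r(0,z)$ is the nominal error rate. The function $\rho(\cdot,z)$ is concave and nondecreasing. Its slopes are at most $1/4$, because $\partial_b^2r<1/2$.

The supremum is attained by a law under which $\xi^2$ takes at most two values (Armstrong et al., 2022, Appendix B). For $\alpha=0.05$, numerical evaluation of their solution gives $\rho(m,z)\approx0.05+0.1215\,m$ for $m$ up to about $1.94$, and $\rho(m,z)=r(\sqrt m,z)$ beyond that point.

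## 3 Theoretical support

We first bound the weighted coverage for general designs, and then show that the bound is attained. We finish with unweighted coverage.

### 3.1 A floor for general designs

For $h+\tau>0$, let $m=m_\tau(h)$ be the positive root of $4hm^2+4(\tau+h)m=1-h$. In particular,
$$
m_0(h)=\frac{h^{-1/2}-1}{2},\qquad m_1(h)=\frac{3}{2(1+\sqrt{1+3h})}-\frac12\le\frac14 .
$$
The defining equation is equivalent to $(1-h)(1+2m)^2=4m(m+1+\tau)$. Therefore (2) gives
$$
\begin{aligned}
mv-\{C-(1+\tau)V\}&=mT-(1+2m)C+(m+1+\tau)V\\
&\ge\big\{\sqrt{mT}-\sqrt{(m+1+\tau)V}\big\}^2\ \ge\ 0 .
\end{aligned}\tag{4}
$$
If $Q$ could be replaced by its mean $B+V$, then (3) and (4) would give $B\le mv$. Our first theorem justifies this replacement at data-dependent weights, and it is not specific to HAS.

Call a set of vectors or matrices a *$(d,D)$-family* if it lies in the closure of $\{f(\pi)/q(\pi):\pi\in\mathbb R^d,\ q(\pi)>0\}$, where $q$ and the entries of $f$ are polynomials of degree at most $D$. The HAS matrices form a $(d,p+1)$-family, with $q=\det\sum_j\pi_j\Sigma_j^{-1}$. Write $\|\cdot\|$ for the operator norm of a matrix, and let $n_e=T/\|\Sigma\|$ be the effective number of coefficients.

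**Theorem 1.** *Let $\tilde\beta\sim\mathcal N(\beta,\Sigma)$ with $\Sigma$ positive definite. Let $z>0$, $\tau\ge0$ and $h\in[0,1)$, with $h+\tau>0$. Let $\mathcal L$ be a $(d,D)$-family of matrices satisfying $L\Sigma L^\top\preceq4\Sigma$ and $C^2\le(1-h)TV$. Suppose $\epsilon\in(0,1)$ and $n_e\epsilon^2\ge d\log(eD/\epsilon)$.*

*Then, for every $\beta$, with probability at least $1-\kappa e^{-n_e\epsilon^2}$, all $L\in\mathcal L$ with $Q+\tau V\le C+\epsilon T$ satisfy*
$$
\sum_is_i^2\,\mathbb 1\{|\hat\beta_i-\beta_i|>zs_i\}\le\rho\{m_\tau(h),z\}\,v+\kappa\sqrt\epsilon\,T
$$
*and*
$$
\frac vT\ge h+(1-h)\Big(\frac{\tau}{1+\tau}\Big)^2-\kappa\sqrt\epsilon .
$$
*The constant $\kappa$ depends only on $z$ and $\tau$.*

**Corollary 1.1.** *Consider HAS with $d\log(2p)/n_e\to0$. At any local minimizer of the surrogate MSE or of BMSE, uniformly in $\beta$,*
$$
\mathrm{WC}\ge1-\rho\{m_1(h),z\}-o_P(1)\ge1-\rho(1/4,z)-o_P(1).
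$$
*For SURE, the first inequality holds with $m_0(h)$, provided $h$ stays away from zero. When $d=k$, both conclusions persist if the variances are estimated and $\max_j|\hat\sigma_j^2/\sigma_j^2-1|=o_P(1)$.*

The proofs are in Appendix A. If the eigenvalues of $\Sigma$ are of a common order, then $n_e\asymp kp$. The corollary then applies when $p\to\infty$, with no restriction on $k$. It also applies when $p$ is fixed and $d=o(k)$.

At the nominal 95% level the floor is $1-\rho(1/4,1.96)\approx0.9196$. Since $\rho(1/4,2.23)<0.05$, replacing $1.96$ by $2.23$ restores 95% weighted coverage in the limit. The price of the floor appears in the second inequality of Theorem 1: when $\tau=1$, about a quarter or more of the MLE's variance is always retained.

### 3.2 Sharpness and the role of the selection criterion

The oracle weights are nonrandom and satisfy $B+V\le C$. By (4) and Jensen's inequality, their expected weighted coverage is at least $1-\rho\{m_0(h),z\}$. The next result shows that none of these bounds can be improved.

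**Theorem 2.** *Let the $k$ weights be a global minimizer of the chosen criterion. Set $\tau=1$ for the surrogate and BMSE, and $\tau=0$ for SURE and the oracle.*

*(a) Let $\Sigma=I$, fix an even $k$, and let $p\to\infty$. There are coefficients $\beta$ for which both AC and WC converge in probability to $1-\rho\{m_\tau(1/k),z\}$.*

*(b) Let $\tau=1$ and $z^2\ge15/4$. For every sequence of designs with $k\log(2p)/n_e\to0$,*
$$
1-\rho\{m_1(h),z\}-o(1)\le\inf_\beta\mathsf E(\mathrm{WC})\le1-\alpha-z\phi(z)\,m_1(h)+o(1).
$$

The proof is in Appendix B. At the 95% level, $z\phi(z)\approx0.1146$. Part (b) therefore determines the worst case for every such design to within $0.2$ percentage points. Table 1 evaluates part (a).

| Number of groups $k$ | 2 | 4 | 10 | 30 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Surrogate or BMSE | 94.0 | 93.2 | 92.6 | 92.2 | 92.0 | 91.96 |
| SURE or oracle | 92.5 | 88.9 | 81.9 | 67.8 | 43.6 | 0 |

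*Table 1: Worst-case limiting weighted coverage (%) of nominal 95% intervals, for $\Sigma=I$ and $p\to\infty$.*

The surrogate was introduced as a way of approximating the oracle weights. Table 1 shows that its intervals are protected because it stays away from those weights.

### 3.3 Unweighted coverage in balanced panels

Theorem 1 gives little weight to a group whose $\pi_j$ is near one, since its intervals are then very short. It uses only the optimality of the overall scale of $\pi$. By using all $k$ first-order conditions, we can remove the weighting without changing the constant.

**Theorem 3.** *Suppose that every $\Sigma_j$ equals the same multiple of a correlation matrix $R$. Let $k,p\to\infty$ at any relative rate, with $\|R\|\log p/p\to0$. At any local minimizer of the surrogate MSE over $[0,1]^k$, uniformly in $\beta$,*
$$
\mathrm{AC}\ge1-\rho(1/4,z)-o_P(1).
$$

The constant is sharp, by Theorem 2(a) with $k$ growing slowly. The proof is in Appendix C. Its main difficulty is that a group's weight affects the criterion partly by moving the centroid, and this effect does not vanish as $k$ grows.

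Our last result shows that the guarantee extends neither to single groups nor to unweighted coverage with very unequal precisions.

**Theorem 4.** *Let the $k$ weights be a global minimizer of the surrogate MSE.*

*(a) Let $\Sigma=I$ and $k,p\to\infty$. Suppose $\beta_1=u\mathbf 1_p$ for a fixed $u$, and $\beta_j=0$ for $j\ge2$. Then, in probability, $\pi_1\to1/2$ and the fraction of group 1's intervals that cover tends to $1-r(u,z)$.*

*(b) There are identical diagonal designs with $k=2$ and $n_e\ge p\to\infty$, and coefficients $\beta$, for which $\mathrm{AC}\le1/2+o_P(1)$.*

The proof is in Appendix D. In part (a), a group lying four standard errors from the rest in every coordinate is still pulled halfway to the centroid. About 2% of its nominal 95% intervals then cover.

## 4 Conclusion

Setting the amount of shrinkage by the plug-in rule limits the total squared bias to about a quarter of the total reported variance. This gives the HAS intervals a sharp coverage floor, uniform over all patterns of heterogeneity. SURE and oracle weights have no floor that is uniform in the number of groups.

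The results require many coefficients per weight, and we have not optimized the remainder in Theorem 1. They do not cover $k$ free weights with small $p$. Davis and Hector (2026) report 83.8% coverage in a simulation with $p=1$, which suggests that the floor there is lower. Its value for each fixed $p$ remains open.

## A Proof of Theorem 1 and Corollary 1.1

Throughout, $g$ and $g'$ are independent standard normal vectors. The constant $\kappa$ depends at most on $z$ and $\tau$, and may change between occurrences.

We use two standard Gaussian facts (Boucheron et al., 2013). A $\mu$-Lipschitz function of $g$ has variance at most $\mu^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\mu^2)}$. Also, $\mathsf E\sup_{a\in S}a^\top g\le\kappa\int_0^\infty\sqrt{\log N(S,\delta)}\,d\delta$, where $N(S,\delta)$ is the covering number.

We also use the bound of Warren (1968): $M\ge d$ polynomials of degree at most $D$ in $d$ variables realize at most $(4eDM/d)^d$ sign vectors in $\{-1,1\}^M$. The first lemma combines it with the random separation argument of Dudley (1978).

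**Lemma 1.** *For $0<\delta\le1$, a $\delta$-separated subset of a $(d,D)$-family in a Euclidean unit ball has at most $(164D/\delta)^{2d}$ points. Consequently, any bounded $(d,D)$-family $S$ satisfies*
$$
\mathsf E\sup_{a\in S}a^\top g\le\kappa\sqrt{d\log(eD)}\,\sup_{a\in S}\|a\|.
$$

*Proof.* Take $N$ separated points. We may assume $\log N\ge d$. For two of them, $a$ and $a'$, the sine of the angle between $(a,1)$ and $(a',1)$ is at least $\delta/2$. An affine function with independent standard normal coefficients therefore gives them opposite signs with probability at least $\delta/7$.

By a union bound, some $M=\lceil14\delta^{-1}\log N\rceil$ affine functions give the $N$ points distinct sign vectors in $\{-1,1\}^M$. Nearby points of the form $f(\pi)/q(\pi)$ have the same sign vectors. Clearing the denominator and applying Warren's bound gives
$$
N^{1/d}\le60e(D/\delta)\log N^{1/d}.
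$$
Since $\log y\le\sqrt y$, the first claim follows. The entropy integral gives the second. ∎

The next lemma uses decoupling in the manner of Krahmer et al. (2014).

**Lemma 2.** *If all matrices $A$ in a $(d,D)$-family satisfy $\|A\|_F\le a$ and $\|A\|\le\mu$, then $\mathsf E\sup_A\|Ag\|\le a+\kappa\mu\sqrt{d\log(eD)}$.*

*Proof.* Put $W=\sup_A\|Ag\|$. Jensen's inequality and a rotation of $(g,g')$ give
$$
\mathsf EW^2\le a^2+\mathsf E\sup_A(\|Ag\|^2-\|Ag'\|^2)=a^2+2\,\mathsf E\sup_A(A^\top Ag)^\top g' .
$$
Given $g$, the vectors $A^\top Ag$ form a $(d,2D)$-family with norms at most $\mu W$. Lemma 1 yields $(\mathsf EW)^2\le a^2+\kappa\mu\sqrt{d\log(eD)}\,\mathsf EW$, which implies the claim. ∎

Rescale so that $T=1$ and $\|\Sigma\|=1/n_e$. Write $\tilde\beta=\beta+\Sigma^{1/2}g$, $A=L\Sigma^{1/2}$ and $b=L\beta$. Then $\|A\|_F\le2$ and $\|A\|\le2n_e^{-1/2}$. The estimation error is $\mathbf e=(\Sigma^{1/2}-A)g-b$, and $s_i$ is the norm of row $i$ of $\Sigma^{1/2}-A$.

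Fix a partition of the coordinates into at most $d$ blocks $J$. Let $Q_J$, $B_J$ and $V_J$ be the contributions of block $J$ to $Q$, $B$ and $V$. Set
$$
M_J=\sum_{i\in J}s_i^2\,\mathbb 1\{|\mathbf e_i|>zs_i\},\qquad \bar M_J=\sum_{i\in J}s_i^2\,r(b_i/s_i,z),
$$
where terms with $s_i=0$ are zero.

**Lemma 3.** *Under the assumptions of Theorem 1, with probability at least $1-\kappa e^{-n_e\epsilon^2}$, every $L\in\mathcal L$ with $\min(Q,B)\le3$ satisfies*
$$
\sum_J|Q_J-B_J-V_J|\le\kappa\epsilon,\qquad \sum_J(M_J-\bar M_J)_+\le\kappa\sqrt\epsilon .
$$

*Proof.* We intersect finitely many events, each having probability at least $1-e^{-n_e\epsilon^2}$.

*Reduction to a net.* Lemma 2 and concentration give $\sup_{\mathcal L}\|Ag\|\le\kappa$. Since $\sqrt Q=\|b+Ag\|$, every matrix of interest then lies in a nonrandom set $\mathcal L_0=\{L\in\mathcal L:\|b\|\le\kappa\}$. By Lemma 1, the pairs $(b,A)$ arising from $\mathcal L_0$ have an $\epsilon$-net of log-cardinality at most $\kappa n_e\epsilon^2$, in the norm $(\|b\|^2+\|A\|_F^2)^{1/2}$.

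Differences of two matrices $A,A_0$ in the family form a $(2d,2D)$-family. Another application of Lemma 2 and concentration gives
$$
\sup\{\|(A-A_0)g\|:\|A-A_0\|_F\le\epsilon\}\le\kappa\epsilon . \tag{5}
$$

*Concentration on the net.* Put $\eta=z\sqrt\epsilon$ and
$$
\psi(x,s)=\min\big[s,\ \{|x|-(z-\eta)s\}_+/\eta\big].
$$
This function is $(\kappa/\eta)$-Lipschitz, and it lies between $s\mathbb 1\{|x|>zs\}$ and $s\mathbb 1\{|x|>(z-\eta)s\}$. Define vectors $F$ and $\bar F$, indexed by blocks, by
$$
F_J=\Big\{\sum_{i\in J}\psi(\mathbf e_i,s_i)^2\Big\}^{1/2},\qquad \bar F_J=(\mathsf EF_J^2)^{1/2},
$$
where the expectation is for fixed $L$.

The map $g\mapsto F$ is Lipschitz with constant $3/(\eta\sqrt{n_e})$. Since $(\bar F_J-\mathsf EF_J)^2\le\operatorname{var}F_J$,
$$
\mathsf E\|F-\bar F\|^2\le2\sum_J\operatorname{var}F_J\le\frac{18d}{\eta^2n_e}\le\frac{18\epsilon^2}{\eta^2}.
$$
Concentration and a union bound give $\|F-\bar F\|\le\kappa\epsilon/\eta$ at every point of the net.

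*Extension to $\mathcal L_0$.* Moving from $L$ to its net point changes the vector $s$ by at most $\epsilon$. It changes $\mathbf e$ by at most $\kappa\epsilon$, both in root mean square and on the event (5). Thus $F$ and $\bar F$ each change by at most $\kappa\epsilon/\eta$, and the bound on $\|F-\bar F\|$ holds throughout $\mathcal L_0$.

Both vectors have norm at most $\sqrt v\le3$, so $\sum_J|F_J^2-\bar F_J^2|\le\kappa\sqrt\epsilon$. Moreover, $M_J\le F_J^2$, and $\bar F_J^2\le\bar M_J+\eta\sum_{i\in J}s_i^2$ because $|\partial_zr|\le1$. This proves the second inequality.

For the first, apply the same argument to the vector $(\sqrt{Q_J})_J$. Its Lipschitz constant is $2n_e^{-1/2}$, no factor $1/\eta$ appears, and $\mathsf EQ_J=B_J+V_J$. ∎

*Proof of Theorem 1.* Use Lemma 3 with one block, and write $m=m_\tau(h)$. A matrix with $Q+\tau V\le C+\epsilon$ has $Q\le3$. Hence, by (4),
$$
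0\le B\le Q-V+\kappa\epsilon\le C-(1+\tau)V+\kappa\epsilon\le mv+\kappa\epsilon . \tag{6}
$$
A supporting line of $\rho(\cdot,z)$ at $m$ gives $r(x,z)\le\rho(m,z)+\lambda(x^2-m)$ for all $x$, with $0\le\lambda\le1/4$. Therefore
$$
\bar M\le\rho(m,z)v+\lambda(B-mv)\le\rho(m,z)v+\kappa\epsilon,
$$
and Lemma 3 gives the first claim.

Next, (6) implies $(1+\tau)V\le\sqrt{(1-h)V}+\kappa\epsilon$. Thus $\sqrt V\le\sqrt{1-h}/(1+\tau)+\kappa\sqrt\epsilon$. The second claim follows from $v\ge h+(\sqrt{1-h}-\sqrt V)^2$. ∎

*Proof of Corollary 1.1.* Take $D=p+1$ and $\epsilon=\{d\log(eD)/n_e\}^{1/4}$. Then $\epsilon\to0$ and $n_e\epsilon^2\to\infty$, and Theorem 1 applies by (2) and (3). Its second inequality allows us to divide the first by $v$.

Now suppose that all estimated variance ratios lie within $\delta\le1/2$ of one. Treating the centroid weights $\pi_j\sigma_j^2/\hat\sigma_j^2$ as $k$ further variables places $L$ in a $(2k,p+1)$-family. We still have $LK=0$, and
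$$
L\Sigma L^\top\preceq2L\hat\Sigma L^\top\preceq2\hat\Sigma\preceq3\Sigma .
$$
Using $\hat\Sigma$ changes $C$ and $V$ by $O(\delta T)$, and changes each $s_i$ by a factor $1+O(\delta)$. Choose $\delta\to0$ slowly, enlarge $\epsilon$ to absorb these changes, and apply Theorem 1 at a fixed $z'<z$. Finally let $z'\uparrow z$, using $\rho(m,z')\le\rho(m,z)+z-z'$. ∎

## B Proof of Theorem 2

Write $m=m_\tau(h)$, and define
$$
c=\frac{1+2m}{2(m+1+\tau)}\in(0,1),\qquad t=\frac1c-1-\tau,\qquad L_*=L(c\mathbf 1_k)=c\,\Sigma^{(1)}\Sigma^{-1}.
$$
Stars denote quantities evaluated at $L_*$. We have $C_*=c(1-h)T$ and $V_*=cC_*$, and both inequalities in (4) are equalities. Hence
$$
tV_*=C_*-(1+\tau)V_*=mv_*, \tag{7}
$$
and in particular $t>0$.

**A common reduction.** In each part we shall choose $\beta$ so that
$$
\sup_\pi|Q-(1+t)V|=o_P(T). \tag{8}
$$
For the oracle we also need $\sup_\pi|B-tV|=o(T)$. Up to an additive constant, a positive factor and a uniform $o_P(T)$ error, each criterion is then
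$$
V-2cC+c^2(1-h)T=\|(L-L_*)\Sigma^{1/2}\|_F^2 .
$$
For the surrogate, this uses the uniform continuity of $QC/(Q+V)$ on bounded subsets of $\{Q\ge0,\ C^2\le V\}$, after scaling to $T=1$. Every global minimizer $\hat L$ therefore satisfies
$$
\|(\hat L-L_*)\Sigma^{1/2}\|_F^2=o_P(T). \tag{9}
$$

We shall also check that $\|(\hat L-L_*)\tilde\beta\|^2=o_P(T)$. The vectors of errors and standard errors at $\hat L$ then differ from those at $L_*$ by $o_P(\sqrt T)$, while $v_*\asymp T$.

Draw a coordinate $i$ with probability $s_{*i}^2/v_*$. Then $s_i/s_{*i}\to1$ and $(\mathbf e_i-\mathbf e_{*i})/s_{*i}\to0$ in probability, and $\mathbf e_{*i}/s_{*i}$ has a density bounded by $\phi(0)$. The weights $s_i^2/v$ and $s_{*i}^2/v_*$ also differ by $o_P(1)$ in total variation. It follows that WC at $\hat L$ and at $L_*$ differ by $o_P(1)$. The same holds for AC when the $s_{*i}$ are equal.

**Part (a).** Let $\xi$ attain $\rho(m,z)$. Let $\omega$ be an independent vector, uniform over sign vectors in $\{-1,1\}^k$ with zero sum. Draw the columns $(\beta_{1\ell},\dots,\beta_{k\ell})$, for $\ell=1,2,\dots$, as independent copies of $\{t(1-h)/m\}^{1/2}\xi\omega$. Their second moment matrix is $t(I_k-\mathbf 1\mathbf 1^\top/k)$.

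Here $L$ acts on each column through the same bounded $k\times k$ matrix. For almost every draw, the law of large numbers gives (8) and its oracle version. Also $\|\tilde\beta\|^2=O_P(p)$, so (9) gives $\|(\hat L-L_*)\tilde\beta\|^2=o_P(T)$.

At $L_*$ the standard errors are equal, and (7) shows that the standardized biases in column $\ell$ are $\pm\xi_\ell$. The columns are independent, so both coverage measures tend to $1-\mathsf Er(\xi,z)=1-\rho(m,z)$.

**Part (b).** The lower bound is Corollary 1.1. For the upper bound, note that $t\in[1,2]$, and draw $\beta\sim\mathcal N(0,t\Sigma)$. Marginally, $\tilde\beta/\sqrt{1+t}\sim\mathcal N(0,\Sigma)$. Lemma 3 with zero mean gives (8). Then (5) and (9) give $\|(\hat L-L_*)\tilde\beta\|^2=o_P(T)$.

Marginally, $\mathbf e_{*i}\sim\mathcal N\{0,s_{*i}^2(1+x_i)\}$, where
$$
x_i=\frac{tc^2\Sigma^{(1)}_{ii}}{\Sigma^{(0)}_{ii}+(1-c)^2\Sigma^{(1)}_{ii}}\le\frac{t}{(1+t)^2}\le\frac14 .
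$$
By (7), $\sum_is_{*i}^2x_i=mv_*$.

The miss probability $2\Phi(-z/\sqrt{1+x})$ has derivative $z^{-2}y^3\phi(y)$ in $x$, where $y=z/\sqrt{1+x}$. For $0\le x\le1/4$ we have $\sqrt3\le y\le z$, and $y^3\phi(y)$ decreases on this range. The derivative is therefore at least $z\phi(z)$. Hence the expected weighted miss rate at $L_*$ is at least $\alpha+z\phi(z)m$. The supremum over $\beta$ is at least the average over $\beta$, which completes the proof. ∎

## C Proof of Theorem 3

Scale so that $\Sigma_j=R$, and divide $Q$, $B$, $V$ and $C$ by $T=kp$. Write $\mathbb E_k$ for the average over groups. On $\mathbb R^p$ use the inner product $\langle x,y\rangle=x^\top y/p$, with norm $|x|$. Put
$$
\bar\pi=\mathbb E_k\pi,\qquad x_j=(L\tilde\beta)_j=\pi_j(\tilde\beta_j-\hat\theta),\qquad b_j=(L\beta)_j,\qquad Z_j=\tilde\beta_j-\beta_j .
$$
Then $\mathbb E_kx=\mathbb E_kb=0$, $Q=\mathbb E_k|x|^2$ and $B=\mathbb E_k|b|^2$. All standard errors in group $j$ are equal, and they are at least $1-\pi_j$.

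**Step 1: Reduction to a deterministic statement.** Apply Lemma 3 with the groups as blocks. Lemma 2 also gives
$$
\sup_{\max_j|c_j|\le1}|\mathbb E_k(cZ)|=O_P\big(k^{-1/2}+\sqrt{\|R\|/p}\big)=o_P(1). \tag{10}
$$
It suffices to consider an arbitrary sequence of outcomes along which the errors in Lemma 3 and (10) tend to zero. We may pass to subsequences.

For any fixed $c<1$, Lemma 3 and Jensen's inequality give
$$
1-\mathrm{AC}\le\mathbb E_k\mathbb 1\{\pi>c\}+\rho\Big(\mathbb E_k\frac{\mathbb 1\{\pi\le c\}\,|b|^2}{(1-\pi)^2},\,z\Big)+o(1). \tag{11}
$$
By (3), $B\le Q+o(1)\le\bar\pi+o(1)$. If $\bar\pi\to0$, then (11) gives $1-\mathrm{AC}\le\alpha+o(1)$. We may therefore assume that $\bar\pi$ stays away from zero.

**Step 2: First-order conditions.** Put $w_j=\pi_j/(k\bar\pi)=O(1/k)$ and $\bar x=\sum_jw_jx_j$. The matrix $L$ acts across groups as $\operatorname{diag}(\pi)-\pi w^\top$. Thus
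$$
C=\bar\pi+o(1),\qquad V=\mathbb E_k\pi^2+o(1),\qquad \mathbb E_k\big||x|^2-|b|^2-\pi^2\big|=o(1), \tag{12}
$$
where the last relation is from Lemma 3. In particular, $Q$ and $V$ stay away from zero. Hence $|\bar x|$ and the two quantities
$$
\chi=\frac{C}{Q+V}\ge1,\qquad\gamma=1-(2\chi-1)\frac VQ
$$
are bounded. Pass to a subsequence on which $\gamma\to\gamma_0<1$.

The derivative of $\operatorname{diag}(\pi)-\pi w^\top$ in $\pi_j$ is $f_jf_j^\top$, where $f_j$ is the $j$th unit vector minus $w$. Consequently, uniformly in $j$,
$$
k\,\partial_jQ=2\langle\tilde\beta_j-\hat\theta,\,x_j-\bar x\rangle,\qquad k\,\partial_jV=2\pi_j+O(1/k),\qquad k\,\partial_jC=1+O(1/k).
$$
The derivative of the surrogate is a positive multiple of $\gamma\,\partial_jQ+2\chi\,\partial_jV-2\,\partial_jC$, and hence of
$$
\gamma\langle\tilde\beta_j-\hat\theta,\,x_j-\bar x\rangle+2\chi\pi_j-1+O(1/k). \tag{13}
$$
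Multiplying by $\pi_j$, we find that a local minimizer satisfies
$$
\gamma\langle x_j,x_j-\bar x\rangle\le\pi_j\{1-2\chi\pi_j+O(1/k)\},\quad\text{with equality if }\pi_j<1. \tag{14}
$$

**Step 3: The case $\gamma_0\le0$.** Let $I_j=\mathbb 1\{\pi_j<1\}$. Put $Q'=\mathbb E_kI|x|^2$, $x'=\mathbb E_kIx$ and $x''=\mathbb E_kI\pi x$. Since $\bar x=(x''-x')/\bar\pi$,
$$
\langle x',\bar x\rangle\le\frac{|x''|^2}{4\bar\pi}\le\frac{Q'}4 .
$$
Average the equalities in (14), and use $C-2\chi V=\chi(Q-V)=\chi B+o(1)$. This gives
$$
\chi B+(2\chi-1)\,\mathbb E_k(1-I)\le\tfrac34\gamma_0Q'+o(1).
$$
Hence $B$, $\mathbb E_k(1-I)$ and $\gamma_0Q'$ all tend to zero. By (12), $Q'$ stays away from zero, so $\gamma_0=0$.

Now (14) gives $\mathbb E_kI\pi|1-2\chi\pi|\to0$. The fraction of groups with $\pi_j>3/4$ therefore tends to zero, and (11) gives $1-\mathrm{AC}\le\alpha+o(1)$.

**Step 4: Bounding the weights when $\gamma_0>0$.** Let $\pi_{\max}=\max_j\pi_j$ and $\zeta_j=\langle x_j,\bar x\rangle$. By (14), the negative part of $\zeta_j$ satisfies $\gamma\zeta_j^-\le\pi_j\{1+o(1)\}$. Since $\mathbb E_k\zeta=0$,
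$$
\gamma|\bar x|^2=\frac{\gamma\,\mathbb E_k\pi\zeta}{\bar\pi}\le\frac{\pi_{\max}\,\gamma\,\mathbb E_k\zeta^-}{\bar\pi}\le\pi_{\max}\{1+o(1)\}.
$$
Also $\langle x_j,x_j-\bar x\rangle\ge-|\bar x|^2/4$. Applying (14) to the largest weight gives $2\chi\pi_{\max}\le5/4+o(1)$. Thus $\pi_{\max}\le5/8+o(1)$, and (14) is an equality for every $j$. The overall scale of $\pi$ can now be varied in both directions, so $\chi=1$.

**Step 5: Bounding the standardized bias when $\gamma_0>0$.** Define
$$
a=2-\gamma,\qquad\pi_*=\frac{1-\gamma}{a},\qquad\Delta_j=\pi_j-\pi_*,\qquad U_j=\frac1{1-\pi_j}\le\frac83+o(1).
$$
The relations $C=Q+V$ and $V=(1-\gamma)Q$, together with (12), give
$$
\mathbb E_k\pi\Delta=o(1),\qquad B/\bar\pi=\gamma/a+o(1). \tag{15}
$$
By (12) and (14),
$$
\mathbb E_kU^2|b|^2=\mathbb E_k\Psi+\langle\mathbb E_kU^2x,\bar x\rangle+o(1),\qquad\Psi=\frac{U^2\pi\{1-(2+\gamma)\pi\}}{\gamma}. \tag{16}
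$$

For the first term, write $\gamma\Psi=(U-1)-(1+\gamma)(U-1)^2$ and expand about $U=a$. Using
$$
U-a=aU\Delta=a^2\pi\Delta/\pi_*+a^2\Delta^2(U-1/\pi_*),
$$
we obtain the identity
$$
\gamma\Psi=\gamma^2(1-\gamma)-\frac{(1-2\gamma^2)a^2}{\pi_*}\,\pi\Delta-a^2\Delta^2\Big[\frac{\gamma^2}{1-\gamma}+(U-1)\{1-2\gamma^2+(1+\gamma)(U+1)\}\Big].
$$
The expression in braces is at least $U+2$. Therefore, by (15),
$$
\mathbb E_k\Psi\le\gamma(1-\gamma)-\mathbb E_kH(U)\Delta^2+o(1),\qquad H(U)=\frac{a^2\gamma}{1-\gamma}+\frac{a^2}{\gamma}(U-1)(U+2). \tag{17}
$$

In the second term of (16), we may replace $x$ by $b$ in both factors. This follows from (10), because $x_j-b_j=\pi_j(Z_j-\sum_iw_iZ_i)$. Since $\mathbb E_kb=0$, the Cauchy–Schwarz inequality and (15) show that the term is
$$
\frac{\langle\mathbb E_k(U^2-a^2)b,\ \mathbb E_k\Delta b\rangle}{\bar\pi}+o(1)\le\gamma\big\{\mathbb E_k\Delta^2\cdot\mathbb E_kU^2(U+a)^2\Delta^2\big\}^{1/2}+o(1). \tag{18}
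$$

We claim that, eventually, every group satisfies
$$
\gamma^2U^2(U+a)^2\le H(1)H(U). \tag{19}
$$
Because $a^2=\gamma^2+4(1-\gamma)$, we have
$$
\frac{H(1)H(U)}{\gamma^2}\ge16+\Gamma(U-1)(U+2),\qquad\Gamma=\frac{a^4}{\gamma^2(1-\gamma)}.
$$
Here $\Gamma\ge16$ always, and $\Gamma\ge4a^2/\gamma^2\ge36$ when $\gamma\le1/2$. On the other hand,
$$
U^2(U+a)^2=(1+a)^2+(U-1)(U+1+a)(U^2+aU+1+a),
$$
where $(1+a)^2\le9$. For $1\le U\le8/3+o(1)$,
$$
\frac{U+1+a}{U+2}\,(U^2+aU+1+a)\le\frac{2+a}{3}\cdot\frac{73+33a}{9}+o(1).
$$
The product on the right is less than $15.9$ when $\gamma\ge1/2$, and less than $21$ always. This proves (19).

Since $H(1)\le H(U)$, inequality (19) bounds (18) by $\mathbb E_kH(U)\Delta^2+o(1)$. Combining this with (16) and (17) gives
$$
\mathbb E_k\frac{|b|^2}{(1-\pi)^2}\le\gamma(1-\gamma)+o(1)\le\frac14+o(1).
$$
The theorem follows from (11) with $c=3/4$. ∎

## D Proof of Theorem 4

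**Part (a).** Use the notation of Appendix C. Uniformly in $\pi$ we have $B\le u^2/k$, so Lemma 3 gives (8) with $t=0$. The argument for (9) then applies with $c=1/2$. It shows that $Q\to1/4$, $V\to1/4$ and $C\to1/2$ in probability. Hence $\bar\pi\ge C$ stays away from zero, $\chi\to1$ and $\gamma\to0$.

By (10), $|\hat\theta|=o_P(1)$. The inner product in (13) is therefore $O_P(1)$ for $j=1$, and (13) equals $2\pi_1-1+o_P(1)$. The first-order conditions exclude both endpoints and force $\pi_1\to1/2$.

The standardized errors in group 1 thus differ from $Z_{1\ell}-u$ by terms whose mean square over $\ell$ is $o_P(1)$. The law of large numbers gives the stated coverage.

**Part (b).** Let $p$ be even, and take $\Sigma_1=\Sigma_2=\operatorname{diag}(I_{p/2},\delta I_{p/2})$ with $\delta\to0$. Then $n_e\ge p$. Let $\beta_1=-\beta_2$ have entries $0$ in the first half and $\delta^{1/4}$ in the second.

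Uniformly in $\pi$ we have $B/T\to0$, so (9) again holds with $c=1/2$. The $2\times2$ matrix through which $\hat L$ acts on each column converges in probability to $\tfrac12(I_2-\mathbf 1\mathbf 1^\top/2)$.

In the second half of the coordinates, the entries of $\hat L\beta$ therefore have size $\{1/2+o_P(1)\}\delta^{1/4}$. The standard errors and the root mean square noise there are of order $\delta^{1/2}$. The fraction of those intervals that cover tends to zero in probability. ∎
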